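# The Label Cost of Stacking Ridge Readouts over Diverse Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ensemble of frozen features can serve tasks with conflicting invariance requirements, provided that each task can learn how to combine its members. We ask how many labels least-squares stacking needs for this when the ensemble is the best one possible. Consider $D$ tasks that each predict one of $D$ independent Gaussian factors, and $N$ linear feature extractors with fixed-penalty ridge readouts that are not refitted after stacking. We prove that the optimal number of labels is $\Theta(D/N+D^{1/2})$ for small squared error, and $\Theta(D/N+(D^2/N)^{1/3}+D^{1/3})$ for high correlation with the target. Existing dimension bounds give only the term $D/N$, which vanishes for large ensembles. With fixed penalties, the $D^{1/3}$ lower bound also holds for arbitrary features and with refitting. For noiseless labels, we attain it in squared error with $D$ nonlinear features. We also show that, for noiseless labels, tuning a separate penalty for each member lowers the cost to $O(D/N+\log D)$.

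## 1. Introduction

Frozen pre-trained features are valuable because they reduce the number of labels that a new task needs. How much they help depends on their invariances: a feature that ignores colour suits a shape task and fails a colour task [8, 20]. Chavhan et al. [5] therefore pre-train an ensemble, QD4V, whose members have different invariances. Each downstream task fits one linear readout per member and combines the readouts by least squares on a validation set, a form of stacking [19].

Their work suggests two ways to do better. One is to improve the ensemble, up to the exponentially large grid with a member for every combination of invariances. The other is to sharpen their generalisation bound for the decoder. It is not known how far either can go. Standard arguments show that $N$ members need $\Omega(D/N)$ labels to serve $D$ orthogonal tasks, which leaves open that a rich enough ensemble makes every task cheap.

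In this paper we show that the fusion step has a cost of its own. Our main result concerns Gaussian factors, linear features and fixed-penalty ridge readouts, before any refitting. In this setting we determine the label complexity of the best ensemble, up to constants, for every $N$ and $D$. For squared error, further members stop helping at $N\approx\sqrt D$. For correlation with the target, the return changes at that point from $N^{-1}$ to $N^{-1/3}$, and ends at $N\approx D$.

The difficulty is that stacking learns its kernel from the labels, so bounds for a fixed kernel do not apply. Counting dimensions does not suffice either, as it gives only $D/N+D^{1/3}$. We instead show that the kernels learned for all $D$ tasks, suitably rescaled, are dominated by the sum of a few of them.

In summary, we give tight label complexities in the Gaussian linear model, a cube-root bound that survives nonlinear features and refitting, and examples showing that our assumptions of linear features and fixed penalties cannot be dropped.

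## 2. Related Work

**Dimension lower bounds:** A single kernel method needs $\Omega(D)$ labels to learn $D$ orthogonal targets [18, 11, 10, 1]. Pooling the spans of $N$ kernels gives $\Omega(D/N)$; see Wang [16, Corollary 4.3] for a recent statement. This is the strongest earlier bound we know that applies to every ensemble. Tang et al. [14] bound the size of encoder libraries under an information budget, which is a different resource from labels.

**Stacking and reweighting:** Aggregation theory [15] gives rates for the worst dictionary, whereas we allow the dictionary to be designed for the tasks. Breiman [4] advocated non-negative stacking weights; the weights in [5] are unconstrained. Didisheim et al. [7] show that combining ridge fits on feature groups can beat one joint fit, and our linear constructions have this form. Stacking one-dimensional readouts is a form of the feature priming proposed by Warmuth and Amid [17].

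**Effective dimension:** Our Lemma 2 is a one-sided, finite-sample version of familiar resolvent approximations for ridge regression and sketching [2, 6, 13], and uses their leave-one-out technique. Muthukumar et al. [12] showed, for fixed features, that an interpolator can classify well while being too shrunken for regression. Our domination argument uses the volumetric spanners of Hazan and Karnin [9], with the size bound of Bhaskara et al. [3].

## 3. Methodology

### 3.1. Background

Tasks $\phi_1,\dots,\phi_D$ are orthonormal functions under a common input distribution. An ensemble consists of at most $N$ square-integrable feature maps $f_i$, of any finite width. It may depend on the distribution, the task family and the sample sizes, but not on which task is presented. We write $\|\cdot\|$ for the $L^2$ norm of a function and $|\cdot|$ for the Euclidean norm. For a predictor $h$, define

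$$\mathrm{err}_t=\|h-\phi_t\|,\qquad \mathrm{cor}_t=\langle h,\phi_t\rangle/\|h\|,$$

with $\mathrm{cor}_t=0$ if $h=0$. In both quantities, $h$ is trained on task $t$.

We say that $h$ *fits* if $\mathrm{err}_t\le 1/2$ and *aligns* if $\mathrm{cor}_t\ge\sqrt3/2$. Fitting implies aligning. The *label complexity* of either criterion is the fewest labels for which some ensemble, data split and penalties meet it with probability at least $1/2$ on every task.

In the *Gaussian model*, $x\sim\mathcal N(0,I_d)$ with $d\ge D$, and $\phi_t(x)=x_t$. Labels carry independent $\mathcal N(0,\sigma^2)$ noise, where $0\le\sigma\le1$. Task $t$ is thus sensitive to one factor of variation and invariant to all others.

### 3.2. Downstream Task Learning

We split $m=n+k$ independent examples into $n\ge1$ for training and $k\ge1$ for validation.

**Readouts:** The readout $\tilde h_i=\langle u_i,f_i\rangle$ minimises the mean squared training error plus $\gamma_i|u_i|^2$. Unless stated otherwise, the penalties $\gamma_i\ge0$ are *fixed*, meaning that they do not depend on the labels. A zero penalty means minimum-norm least squares.

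**Fusion:** Let $H_{ji}=\tilde h_i(x_j)$ on the validation inputs, and let $z$ be the validation labels. The weights are

$$w=H^\top(HH^\top+\lambda I)^{+}z. \tag{1}$$

For $\lambda=0$, this is the minimum-norm solution of [5, Eq. 8] with the identity transfer function. Our lower bounds allow any $\lambda\ge0$, even one chosen after seeing all the data.

**Prediction:** The *split stack* is $\sum_i w_i\tilde h_i$. The *refit stack*, used in [5], keeps $w$ and retrains each readout on all $m$ examples.

### 3.3. Theoretical Analysis

Our main result determines how many tasks one ensemble can serve. All proofs are in the supplementary material.

**Theorem 1.** *Consider the split stack in the Gaussian model, with fixed penalties and linear feature maps.*

*(a) Every ensemble satisfies*

$$\sum_{t=1}^D\mathbb E\,(1-\mathrm{err}_t)_+^2\le n\min\{N,\;126k\}, \tag{2}$$

$$\sum_{t=1}^D\mathbb E\,\mathrm{cor}_t^2\le n\min\{N,\;16\sqrt{Nk},\;nk\}. \tag{3}$$

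*(b) For every $\varepsilon>0$ there is $c>0$ such that the following hold whenever $n,k\ge1/c$.*

- *If $D\le cn\min\{N,k\}$, some ensemble and penalties give $\Pr[\mathrm{err}_t\le\varepsilon]\ge1-\varepsilon$ for every $t$.*
- *If $D\le cn\min\{N,\sqrt{Nk},nk\}$, some ensemble and penalties give $\Pr[\mathrm{cor}_t\ge1-\varepsilon]\ge1-\varepsilon$ for every $t$.*

*(c) For all $N$ and $D$, the label complexities are*

$$m_{\rm fit}=\Theta\Big(\frac DN+D^{1/2}\Big),\qquad m_{\rm align}=\Theta\Big(\frac DN+\Big(\frac{D^2}{N}\Big)^{1/3}+D^{1/3}\Big).$$

The next result allows arbitrary features and refitting.

**Theorem 2.** *Consider either stack, with fixed penalties.*

*(a) For any orthonormal tasks, any label distributions and any ensemble,*

$$\sum_{t=1}^D\mathbb E\,\mathrm{cor}_t^2\le m\min\{N,\;m^2/4\}.$$

*The bound $mN$ also holds when the penalties are tuned on the labels.*

*(b) Suppose that labels are noiseless, that $\mathbb E\phi_s^{12}\le B$ for a constant $B$, and that the squares $\phi_s^2$ are pairwise uncorrelated. Suppose also that some function $\omega(x)$ is uniform on $[0,1]$ and independent of $(\phi_1,\dots,\phi_D)$. Let $k=n$, $D/n^3\to0$ and $n^2/D\to0$. Then there are $D$ scalar features and a common readout penalty for which, with $\lambda=0$, we have $\mathrm{err}_t\to0$ in probability, uniformly in $t$.*

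*Consequently, for such task families and $N\ge D$, both label complexities are $\Theta(D^{1/3})$ as $D\to\infty$.*

Finally, label-dependent penalties can remove every polynomial term except $D/N$.

**Proposition 3.** *In the noiseless Gaussian model, let $D/N\le n=k\le D$. Let each member choose $\gamma_i\in\{0,\infty\}$ by its own validation error, where $\infty$ gives the zero readout. There is a linear ensemble for which, on each task $t$, both stacks with $\lambda=0$ equal $\phi_t$ with probability at least $1-3De^{-n/300}$.*

**Discussion** Failure below the threshold is essentially complete. If $nk=o(D)$, then (2) says that on a uniformly random task the error is at least $1-o(1)$ with probability $1-o(1)$. The zero predictor has error $1$. The proof uses only that the readouts are linear in the labels, so it also covers principal component regression and any other fixed spectral filter.

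## 4. Construction Details

**Block ensembles:** Partition the $D$ factors into $L$ blocks of size at most $b=\lceil D/L\rceil$. Member $i$ returns the coordinates in block $i$ and is invariant to the rest. These ensembles prove Theorem 1(b). Graded or overlapping linear sensitivities therefore gain at most a constant factor in that model.

**Attenuated ensemble:** For Theorem 2(b), put $\delta=(D/n^3)^{1/2}$ and

$$f_s(x)=a(x)\phi_s(x),\qquad a(x)=\begin{cases}\delta n^2/D,&\omega(x)\le\delta,\\ 1,&\text{otherwise.}\end{cases} \tag{4}$$

The many irrelevant readouts act as a large implicit penalty, which shrinks the correct weight towards zero. In (4), every feature is made very weak on a small fraction of the inputs. Interpolating the labels there forces the weights up, and the attenuation is chosen to cancel the shrinkage.

## 5. Results

| Decoder | Features | Criterion | Labels |
|---|---|---|---|
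| Ridge on concatenated features | any | either | $\Omega(D)$ (known) |
| Split stack | linear | fit | $\Theta(D/N+D^{1/2})$ |
| Split stack | linear | align | $\Theta(D/N+(D^2/N)^{1/3}+D^{1/3})$ |
| Split or refit stack | any, $N\ge D$ | either | $\Theta(D^{1/3})$ |
| Either stack, per-member tuning | linear | either | $\Omega(D/N)$ and $O(D/N+\log D)$ |

Table 1. Label complexity of the best ensemble in the noiseless Gaussian model with $d>D$. The spare coordinate supplies $\omega$. The middle three rows use fixed readout penalties.

**Can a compact ensemble cover all invariance preferences?** Let the input consist of $K$ uniform signs and an independent uniform variable $\omega$, and let transformation $j$ flip sign $j$. The products $\phi_S=\prod_{j\in S}x_j$ give one task for each of the $2^K$ invariance patterns, and they satisfy the assumptions of Theorem 2. Aligning with all of them requires $mN\ge\frac38 2^K$, even with tuned penalties. The ensemble or the label budget must therefore be exponential in $K$.

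**Would the full grid of invariances remove the label cost?** With fixed penalties it would not. On these tasks, with noiseless labels, the best ensemble of unrestricted size has label complexity $\Theta(2^{K/3})$. Yet $O(K)$ labels suffice to identify the task, because each wrong task survives each example with probability $1/2$.

**Could a sharper generalisation bound certify more?** Theorem 1 of [5] bounds the classification error of stacking using complexity terms of order $m^{-1}$ and $m^{-3/2}$. Take Gaussian inputs, labels $\operatorname{sgn}(x_t)$, linear features and fixed-penalty ridge readouts. The classification error is then $\arccos(\mathrm{cor}_t)/\pi\ge(1-|\mathrm{cor}_t|)/2$. By Theorem 2(a), its expected value for the refit stack, averaged over tasks, is at least

$$\frac12-\frac12\sqrt{\frac{m\min\{N,m^2/4\}}{D}}.$$

In this setting no valid bound, whatever its rate in $m$, can certify a constant advantage over chance on all tasks before $m=\Omega(D/N+D^{1/3})$.

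**Does tuning each member matter?** The experiments of [5] tune each member's regularisation on the validation set. Proposition 3 shows that this step can reduce the label cost exponentially, because it can discard irrelevant members before fusion. For that variant, only the term $D/N$ of our lower bounds applies.

## 6. Conclusion

We determined the label complexity of the best linear ensemble for the fixed-penalty split stack under Gaussian inputs. With fixed penalties, neither nonlinear features nor refitting can beat a cube root, and a nonlinear ensemble attains it for noiseless labels. Two cases remain open: arbitrary features when $\sqrt D\ll N\ll D$, and the refit stack with linear features when $N\gg\sqrt D$. Our bounds beyond $D/N$ make no claim about logistic readouts.

## Supplementary Material

### A. Three Lemmas

The tasks share an input distribution, so when summing expectations over tasks we may give them all the same inputs.

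**Lemma 1.** *With fixed penalties, for any fixed inputs and any labels, $\sum_t\mathrm{cor}_t^2$ is at most $n\min\{N,nk\}$ for the split stack and at most $m\min\{N,nk\}$ for the refit stack. The bounds $nN$ and $mN$ also hold with tuned penalties.*

*Proof.* Suppose that every output lies in a subspace $W$ determined by the inputs. Bessel's inequality then gives $\sum_t\mathrm{cor}_t^2\le\sum_t\|P_W\phi_t\|^2\le\dim W$.

For any penalties, the refit stack lies in the span of the $mN$ functions $\langle f_i(x_b),f_i(\cdot)\rangle$.

For fixed penalties, write the split readouts as $\sum_a y_a\tilde\psi_{ia}$ and the refitted readouts as $\sum_b y_b\psi_{ib}$. The functions $\tilde\psi_{ia}$ and $\psi_{ib}$ depend only on the inputs. By (1), $w=H^\top\alpha$ for some $\alpha\in\mathbb R^k$. The refit stack is therefore

$$\sum_{j,a,b}\alpha_jy_ay_b\Big[\sum_i\tilde\psi_{ia}(x_j)\,\psi_{ib}\Big].$$

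There are $knm$ bracketed functions, none of which depends on the labels. For the split stack, $b$ takes only $n$ values in both counts. ∎

For $Q\succeq0$ and $\kappa>0$, write $\Delta(Q,\kappa)=\operatorname{tr}Q(Q+\kappa I)^{-1}$ for the effective dimension. We use the standard fact that a sum $W$ of $\nu\ge k+2$ independent outer products of $\mathcal N(0,I_k)$ vectors satisfies

$$\mathbb EW^{-1}=I/(\nu-k-1). \tag{5}$$

**Lemma 2.** *Let $Z\in\mathbb R^{k\times d}$ have independent standard Gaussian entries, and suppose $\Delta(Q,\kappa)\ge4k+3$. Then $G=ZQZ^\top$ is almost surely invertible, and*

$$\mathbb E\operatorname{tr}G^{-1}\le1/\kappa,\qquad \mathbb E\,Z^\top G^{-1}Z\preceq(Q+\kappa I)^{-1}.$$

*Proof.* By rotation invariance, take $Q=\operatorname{diag}(\mu_i)$. Then $G=\sum_i\mu_ig_ig_i^\top$, where the $g_i$ are the columns of $Z$. Fix $l$, and let $G_{-l}$ omit term $l$.

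The weights $\min\{1,\mu_i/\kappa\}$ for $i\ne l$ sum to at least $4k+2$. Form groups greedily, closing each when its weight first reaches $1$. Each group has weight below $2$, so we obtain $2k+1$ disjoint groups. In each of them the $\mu_i$ sum to at least $\kappa$.

Choose one index from each group, with probability proportional to $\mu_i$. Let $W$ be the sum of the chosen $g_ig_i^\top$. Then $G_{-l}\succeq\kappa\,\mathbb E_{\rm choice}W\succ0$ almost surely. The trace of the inverse is decreasing and convex, so Jensen's inequality and (5) with $\nu=2k+1$ give

$$\mathbb E\operatorname{tr}G^{-1}\le\mathbb E\operatorname{tr}G_{-l}^{-1}\le\kappa^{-1}\mathbb E\operatorname{tr}W^{-1}=1/\kappa.$$

Put $s=g_l^\top G_{-l}^{-1}g_l$. By independence, $\mathbb Es\le1/\kappa$. The Sherman–Morrison formula gives $g_l^\top G^{-1}g_l=s/(1+\mu_ls)$. This is increasing and concave in $s$, so its mean is at most $1/(\mu_l+\kappa)$.

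The off-diagonal entries $g_i^\top G^{-1}g_l$ are integrable by Cauchy–Schwarz. They have mean zero, because replacing $g_l$ by $-g_l$ leaves $G$ unchanged. ∎

**Lemma 3.** *Let $\Theta:\mathbb R^n\to\mathbb R^{d\times N}$ be linear, and let $e_1,\dots,e_D\in\mathbb R^d$ be orthonormal. For any $y_t\in\mathbb R^n$ and $\kappa_t>0$, put*

$$Q_t=\Theta(y_t)\Theta(y_t)^\top,\qquad q_t=e_t^\top Q_t(Q_t+\kappa_tI)^{-1}e_t.$$

*Then $\sum_tq_t\le3n\max_t\Delta(Q_t,\kappa_t)$.*

*Proof.* Replacing $y_t$ by $y_t/\sqrt{\kappa_t}$, we may assume that every $\kappa_t=1$.

We use the volumetric spanner theorem [3, Theorem 3.6]: any finite family in $\mathbb R^n$ has a subfamily of at most $3n$ vectors in terms of which every member can be written with coefficients of Euclidean norm at most $1$. Thus $y_t=\sum_{s\in S}c_{ts}y_s$, with $|S|\le3n$ and $\sum_sc_{ts}^2\le1$. For every $v$, linearity and Cauchy–Schwarz give

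$$|\Theta(y_t)^\top v|^2\le\sum_{s\in S}|\Theta(y_s)^\top v|^2.$$

Hence $Q_t\preceq Q_*:=\sum_{s\in S}Q_s$ for every $t$. The map $Q\mapsto Q(Q+I)^{-1}=I-(Q+I)^{-1}$ preserves the semidefinite order. Therefore

$$\sum_tq_t\le\operatorname{tr}Q_*(Q_*+I)^{-1}=\sum_{s\in S}\operatorname{tr}Q_s(Q_*+I)^{-1}\le\sum_{s\in S}\operatorname{tr}Q_s(Q_s+I)^{-1}.\qquad∎$$

### B. Proof of Theorem 1(a)

We have $\mathrm{err}_t^2\ge1-\mathrm{cor}_t^2$, and so $(1-\mathrm{err}_t)_+^2\le\mathrm{cor}_t^2$. Lemma 1 therefore gives the bounds $nN$ and $n^2k$.

For the other two bounds, condition on the training inputs and on the training label vectors $y_1,\dots,y_D$ of all tasks. Identify linear predictors with their coefficient vectors, so that $\phi_t$ is $e_t$. The readouts for task $t$ are the columns of $\Theta(y_t)$, for a linear map $\Theta$ that is the same for all tasks.

Let $Z$ be the validation design, and define $Q_t$ and $q_t$ as in Lemma 3. Then $H=Z\Theta(y_t)$, and the output $\Theta(y_t)w$ lies in the range of $Q_tZ^\top$. Put $r=4k+3\le7k$. We choose the numbers $\kappa_t$ separately for the two bounds.

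**Tasks of low rank.** Suppose $\operatorname{rank}Q_t\le r$. For both bounds, take $\kappa_t$ to be the smallest positive eigenvalue of $Q_t$, or $1$ if $Q_t=0$. The projector onto the range of $Q_t$ is at most $2Q_t(Q_t+\kappa_tI)^{-1}$. Hence

$$(1-\mathrm{err}_t)_+^2\le\mathrm{cor}_t^2\le2q_t,\qquad \Delta(Q_t,\kappa_t)\le\min\{N,r\}\le\sqrt{Nr}.$$

For the remaining tasks, $\operatorname{rank}Q_t>r$. We drop the subscript $t$.

**Squared error.** By continuity, we can choose $\kappa>0$ with $\Delta(Q,\kappa)=r$. Let $G=ZQZ^\top$. For every $\lambda\ge0$,

$$|w|^2=z^\top G(G+\lambda I)^{-2}z\le z^\top G^{-1}z.$$

Since $z$ is $Ze$ plus independent noise, Lemma 2 gives

$$\mathbb E|w|^2\le e^\top(Q+\kappa I)^{-1}e+\sigma^2/\kappa\le2/\kappa.$$

Let $v=\kappa(Q+\kappa I)^{-1}e$. Then $|v|\le1$, $\langle v,e\rangle=1-q$ and $v^\top Qv\le\kappa q$. It follows that

$$\mathrm{err}\ge\langle v,e-\Theta(y)w\rangle\ge1-q-|w|\sqrt{\kappa q}.$$

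Thus $\mathbb E(1-\mathrm{err})_+^2\le2q^2+2\kappa q\,\mathbb E|w|^2\le6q$.

Every task now has effective dimension at most $r$. By Lemma 3, the sum over tasks is at most $18nr\le126nk$.

**Correlation.** Choose instead $\kappa>0$ with $\Delta(Q^2,\kappa^2)=r$. The projector onto the range of $QZ^\top$ is

$$P=QZ^\top(ZQ^2Z^\top)^{-1}ZQ.$$

Apply Lemma 2 to $Q^2$, and use $s^2/(1+s^2)\le2s/(1+s)$ for $s\ge0$. This gives

$$\mathbb E\,\mathrm{cor}^2\le e^\top(\mathbb EP)e\le e^\top Q^2(Q^2+\kappa^2I)^{-1}e\le2q.$$

The matrix $Q$ has at most $N$ nonzero eigenvalues $\mu_i$. By Cauchy–Schwarz,

$$\Delta(Q,\kappa)\le\sum_i\frac{\mu_i}{\sqrt{\mu_i^2+\kappa^2}}\le\sqrt{Nr}.$$

By Lemma 3, the sum over tasks is at most $6n\sqrt{Nr}\le16n\sqrt{Nk}$. Averaging over the training data completes the proof. ∎

### C. Proof of Theorem 1(b) and (c)

We use the block ensembles of Section 4, for which $b\le2D/L$. Take $c$ small.

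**Squared error.** Set $L=\min\{N,D,\lfloor\sqrt c\,k\rfloor\}$, and set all penalties to zero. The assumptions give $L\le\sqrt c\,k$ and $b\le4\sqrt c\,n$. In particular, $k\ge2L+2$ and $n\ge2b+2$.

By (5), least squares with $p$ standard Gaussian covariates, $\nu\ge p+2$ examples and independent noise of variance $s^2$ has mean squared coefficient error $s^2p/(\nu-p-1)$.

Let $\rho$ be the distance from $e_t$ to the span of the readouts. Applying the formula to the block containing $t$ gives $\mathbb E\rho^2\le2b/n$. Given the training data, fusion is least squares on this span, which has dimension at most $L$. The residual is independent Gaussian noise of variance $\sigma^2+\rho^2$. Therefore

$$\mathbb E\,\mathrm{err}_t^2\le\mathbb E\Big[\rho^2+(\sigma^2+\rho^2)\frac{L}{k-L-1}\Big]\le\frac{4b}n+\frac{2L}k\le18\sqrt c.$$

Markov's inequality gives the claim.

**Correlation.** Set $L=\min\{N,D\}$, $\lambda=1$ and $\gamma_i=\gamma$. The assumptions give $b\le2cn$ and $D^2\le cLn^2k$.

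Let $u$ and $v$ be the training and validation averages of $yx$, and let $u_J,v_J$ be their restrictions to a block $J$. As $\gamma\to\infty$, the readout of block $J$ multiplied by $\gamma$ tends to $u_J$. By (1), the stack multiplied by $\gamma^2/k$ then tends to

$$\psi=\sum_J\langle u_J,v_J\rangle\,u_J.$$

The vector $yx$ has mean $e_t$ and covariance $(1+\sigma^2)I+e_te_t^\top\preceq3I$. For the block containing $t$, this gives

$$\mathbb E|u_J-e_t|^2\le3b/n\le6c,\qquad \mathbb E\big[\langle u_J,v_J-e_t\rangle^2\mid u\big]\le3c|u_J|^2.$$

The term of this block therefore tends to $e_t$ in probability as $c\to0$, uniformly in the other parameters.

For any other block, given the training label vector $\mathbf y$, the coordinates of $u_J$ are independent $\mathcal N(0,|\mathbf y|^2/n^2)$. Hence

$$\mathbb E|u_J|^4\le b(b+2)\cdot\frac{4n(n+2)}{n^4}\le\frac{36b^2}{n^2}.$$

Also $\mathbb E[\langle u_J,v_J\rangle^2\mid u]\le2|u_J|^2/k$. The blocks are orthogonal, so these terms have total expected squared norm at most

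$$\frac{72Lb^2}{n^2k}\le\frac{288D^2}{Ln^2k}\le288c.$$

For small $c$, the correlation of $\psi$ with $e_t$ therefore exceeds $1-\varepsilon/2$ with probability at least $1-\varepsilon/2$. Correlation is unchanged by positive scaling, and there are finitely many tasks. A sufficiently large finite $\gamma$ thus gives the claim.

**Part (c).** Fitting every task with probability $1/2$ makes the left side of (2) at least $D/8$. Aligning makes the left side of (3) at least $3D/8$. Substituting $n,k\le m$ gives the lower bounds. The upper bounds follow from (b) with $n=k$ and $\varepsilon=1/10$. ∎

### D. Proof of Theorem 2

Part (a) follows from Lemma 1 and $nk\le m^2/4$. For part (b), we use the features (4) and fix a task $t$. All implied constants depend only on $B$. Note that $\delta\to0$, $\delta n\to\infty$ and $D=\delta^2n^3$.

**Step 1: reductions.** By Chebyshev's inequality, with probability tending to one each half of the sample contains $(1+o(1))\delta n$ points with $\omega\le\delta$. Condition on values of $\omega$ with this property. This leaves the distribution of the values $\phi_{sj}=\phi_s(x_j)$ unchanged.

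Write $a_j=a(x_j)$, $y_j=\phi_{tj}$ and $\beta_j=n/(Da_j)$. Define

$$u_s=\frac1n\sum_{j\in\rm tr}a_jy_j\phi_{sj},\qquad u'_s=\frac1{2n}\sum_{\text{all }j}a_jy_j\phi_{sj},\qquad v_s=\sum_{j\in\rm val}\beta_jy_j\phi_{sj}.$$

As the common penalty $\gamma\to\infty$, the split and refitted coefficients multiplied by $\gamma$ tend to $u_s$ and $u'_s$. For $\lambda=0$, a common rescaling of all readouts changes neither stack. Moreover, (1) is continuous wherever $H$ has full row rank, which Step 3 establishes for the limit with probability tending to one. It therefore suffices to analyse the coefficients $u,u'$, and then to take $\gamma$ sufficiently large for each $n$.

**Step 2: moments.** We have $\beta_j=1/(\delta n)$ at attenuated points and $\beta_j=n/D$ elsewhere. So $\sum_{\rm val}\beta_j\to1$ and $\sum_{\rm val}\beta_j^2=O(1/(\delta n))$.

The Marcinkiewicz–Zygmund and Minkowski inequalities give, for independent centred $Y_j$,

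$$\Big\|\sum_jc_jY_j\Big\|_{L^6}\le C\Big(\sum_jc_j^2\Big)^{1/2}\max_j\|Y_j\|_{L^6}.$$

The product $\phi_t\phi_s$ has mean $\mathbf 1[s=t]$ and bounded sixth moment. Hence $u_t,u'_t,v_t\to1$ in $L^6$, while for $s\neq t$,

$$\|u_s\|_{L^6},\ \|u'_s\|_{L^6}=O(n^{-1/2}),\qquad \|v_s\|_{L^6}=O((\delta n)^{-1/2}). \tag{6}$$

The same bounds hold for $v_s^{(j)}$, which omits term $j$ from $v_s$. In particular, $\sum_s\mathbb Eu_s^4=O(D/n^2)$.

For fixed reals $c_s$ and any sample indices $j,l$, we also have

$$\mathbb E\Big(\sum_sc_s\big(\phi_{sj}\phi_{sl}-\mathbf 1[j=l]\big)\Big)^2=O\Big(\sum_sc_s^2\Big). \tag{7}$$

This follows from orthonormality when $j\ne l$, and from the uncorrelated squares when $j=l$.

**Step 3: the Gram matrix.** Let $\tau=\sum_su_s^2$. Expand the squares, and apply Cauchy–Schwarz and (7) with $c_s=1$ to each of the $n^2$ pairs of training points. Since $n^2/D\to0$,

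$$n^2\tau=D\sum_{j\in\rm tr}a_j^2y_j^2+O_P(n^2\sqrt D)=Dn(1+o_P(1)).$$

Let $A_{js}=u_s\phi_{sj}$ on the validation set, so that $H=\operatorname{diag}(a_j)A$. Write $G=AA^\top=\tau I+R$. Applying (7) given the training data, with $c_s=u_s^2$, shows that every entry of $R$ has second moment $O(D/n^2)$. Thus $\|R\|_F=O_P(\sqrt D)=o_P(\tau)$. With probability tending to one, $G$ is invertible and $\|G^{-1}\|_{\rm op}\le2n/D$.

Put $p_j=\beta_jy_j$ on the validation set. The equation $Hw=z$ is equivalent to $Aw=(D/n)p$. Since $\tau G^{-1}=I-G^{-1}R$, its minimum-norm solution is

$$w=\frac D{n\tau}\big(A^\top p-A^\top G^{-1}Rp\big). \tag{8}$$

The prefactor tends to $1$ in probability. The refit stack is $a(x)\sum_su'_sw_s\phi_s(x)$, so we study the vector $\operatorname{diag}(u')w$.

**Step 4: the main term.** Coordinate $s$ of $\operatorname{diag}(u')A^\top p$ is $u'_su_sv_s$. For $s=t$ it tends to $1$ in probability. By Hölder's inequality and (6), the other coordinates have expected sum of squares $O(D/(\delta n^3))=O(\delta)$.

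**Step 5: the remainder.** We have

$$(Rp)_j=\sum_su_s^2v_s^{(j)}\phi_{sj}+R_{jj}p_j.$$

The vectors $u$, $v^{(j)}$ and $(\phi_{sj})_s$ are independent. The first term therefore has second moment

$$\sum_s\mathbb Eu_s^4\;\mathbb E(v_s^{(j)})^2=O(1)+O\big(D/(\delta n^3)\big)=O(1).$$

For the second term,

$$\sum_jR_{jj}^2p_j^2\le|p|^2\sum_jR_{jj}^2=O_P\Big(\frac1{\delta n}\cdot\frac Dn\Big)=O_P(\delta n).$$

Hence $|Rp|^2=O_P(n)$. Hölder's inequality and (6) also give $\mathbb E\|\operatorname{diag}(u')A^\top\|_F^2=O(D/n)$. Combining these estimates,

$$|\operatorname{diag}(u')A^\top G^{-1}Rp|^2=O_P\Big(\frac Dn\cdot\frac{n^2}{D^2}\cdot n\Big)=O_P(n^2/D)=o_P(1).$$

**Step 6: conclusion.** By (8) and Steps 4 and 5, $|\operatorname{diag}(u')w-e_t|=o_P(1)$. For large $n$ we have $0<a\le1$, and $\omega$ is independent of $\phi_t$. Therefore

$$\mathrm{err}_t\le|\operatorname{diag}(u')w-e_t|+\|(1-a)\phi_t\|\le o_P(1)+\sqrt\delta.$$

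Replacing $u'$ by $u$ proves the same for the split stack. None of the estimates depends on $t$.

Finally, part (a) shows that aligning requires $m^3\ge3D/2$. Suppose that the label complexity of fitting, divided by $D^{1/3}$, tended to infinity along a sequence with $D\to\infty$. We could then choose $n$ with $2n$ below that complexity, $D/n^3\to0$ and $n^2/D\to0$. This contradicts (b). ∎

### E. Proof of Proposition 3

Cover the $D$ factors by $\lceil D/n\rceil\le N$ blocks of exactly $n$ coordinates, allowing overlaps. Use one member per block. Each block's training design $X_J$ is square and almost surely invertible.

If $t\in J$, the unpenalised readout is $e_t$. Its validation error is zero, so the member selects $\gamma=0$.

If $t\notin J$, the unpenalised readout is $\theta=X_J^{-1}\mathbf y$. Standard Gaussian tail bounds give

$$\Pr[|\mathbf y|^2<n/4]\le e^{-n/4},\qquad \Pr[\|X_J\|_{\rm op}>3\sqrt n]\le e^{-n/2}.$$

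Outside these events, $|\theta|\ge1/6$. Given $\theta$, the validation predictions $g=Z\theta$ are independent of the labels $z=Ze_t$. The member can select $\gamma=0$ only if $|z-g|^2\le|z|^2$, that is, only if $\langle z,g\rangle\ge|g|^2/2$. This has probability at most

$$\mathbb Ee^{-|g|^2/8}=(1+|\theta|^2/4)^{-n/2}\le e^{-n/300}.$$

By a union bound, with probability at least $1-3De^{-n/300}$ every irrelevant member returns zero. All other members return $e_t$, both before and after refitting, and their least-squares weights sum to one. ∎
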